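# The Price of Extra Files in PIR over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In private information retrieval (PIR) over a graph, the $N$ vertices are non-colluding servers, and each edge is a file kept by its two endpoints. A disjoint union of $c$ cycles has capacity $2/(N+c)$. We ask how much the download must grow when further files are placed on the same servers.

We show that this price can be zero. If the new edges meet each cycle in at most one vertex, the capacity remains exactly $2/(N+c)$, even when these edges form a complete graph. The price is also zero for the truncation of any cubic graph of girth at least five, and for infinitely many connected vertex-transitive graphs of each degree $d\ge3$ and girth $g\ge3$. Their capacities are $3/(2N)$ and $2g/((g+1)N)$, respectively.

A single spanning cycle behaves differently. Every Hamiltonian graph of maximum degree $\Delta$ requires at least $N/2+\sqrt{\Delta/2}-3$ downloaded bits per file bit, and the wheel attains this bound up to $O(N^{3/8})$. For planar Hamiltonian graphs, we determine the download in excess of $N/2$ up to a constant factor.

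## 1 Introduction

A PIR scheme [2] lets a user obtain a file from several servers so that no single server learns which file was requested. For large files, its efficiency is the ratio of the file size to the download, and the supremum of this ratio is the PIR capacity. Sun and Jafar [9] found the capacity when every server holds every file.

Raviv, Tamo and Yaakobi [6] introduced systems in which each file is held by two servers, as prescribed by a graph $G$. Sadeh, Gu and Tamo [7] studied the capacity $\mathscr C(G)$ for non-colluding servers. For complete graphs, their bounds were improved by Kong *et al.* [5] and by Ge *et al.* [3], who achieve rate $(4/3-o(1))/N$ on every graph. Shanbhag and Krishnan [8] gave further schemes for stars and bipartite graphs. Exact values are known for cycles [1], paths [5], stars with at most four files [10], and their disjoint unions [5]. To our knowledge, no exact value has been published for a connected simple graph containing more than one cycle.

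This work starts from two passages of [7]. The first proves $\mathscr C(G)\le 2/(N+1)$ for Hamiltonian vertex-transitive graphs, by an argument that charges nothing for the files outside the Hamiltonian cycle. The second serves the wheel by running a cycle scheme and a star scheme side by side, and so pays for the extra files in full. We ask which of these two accounts is closer to the truth.

To be precise, put $D(G)=1/\mathscr C(G)$, and let $F$ be a *2-factor* of $G$, that is, a spanning union of $c$ disjoint cycles. The two arguments lead to

$$\frac{N+c}{2}\le D(G)\le \frac{N+c}{2}+D(G-F),$$

where $G-F$ consists of the remaining edges. We call $D(G)-(N+c)/2$ the *price* of these edges.

We first exhibit three families in which the price is zero. One contains graphs with $\Theta(N^2)$ free files. Another contains two of the four non-Hamiltonian vertex-transitive graphs singled out in [7]. These are the truncated Petersen and Coxeter graphs, whose capacities turn out to be $1/20$ and $1/56$.

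We then consider $c=1$. For planar graphs, paying separately gives the right order of magnitude for $D(G)-N/2$, but it need not give the right constant. On the wheel, any separate star scheme costs at least $\sqrt{2N}-2$ by [7], whereas the true second-order term is $\sqrt{N/2}$, half as much. Table 1 lists the results. All upper bounds on capacity apply to arbitrary, possibly nonlinear, schemes.

| Graph on $N$ vertices | Result | Reference |
|---|---|---|
| $c$ cycles, extra edges at one vertex of each | $\mathscr C=2/(N+c)$ | Theorem 7 |
| Truncation of a cubic graph of girth $\ge5$ | $\mathscr C=3/(2N)$ | Theorem 8 |
| Vertex-transitive, girth $g$ | $\mathscr C\le\frac{2g}{(g+1)N}$, attained for every degree and girth $\ge3$ | Corollaries 3, 10 |
| Hamiltonian, maximum degree $\Delta$ | $D\ge N/2+\sqrt{\Delta/2}-3$ | Theorem 4 |
| Planar, with Hamiltonian cycle $F$ | $D=N/2+\Theta(1+D(G-F))$ | Theorem 5 |
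| Wheel | $D=N/2+\sqrt{N/2}+O(N^{3/8})$ | Theorem 11 |

*Table 1: Main results.*

Section 2 fixes the model, and Section 3 proves the upper bounds. Section 4 constructs the schemes of price zero, and Section 5 treats the wheel. Section 6 lists open questions.

## 2 Problem statement and notation

Let $G=(V,E)$ be a simple graph on $N$ vertices. The files $W_e$, $e\in E$, are independent and uniform in $\mathbb F_2^L$, and server $v$ stores the files of its incident edges. We write $W_B=\{W_e:e\in B\}$, and similarly for other indexed families.

The user picks $\theta\in E$ uniformly and generates queries $\mathcal Q=(Q_v)_{v\in V}$, with $(\theta,\mathcal Q)$ independent of the files. The answer $A_v$ is a function of $Q_v$ and the files on $v$. There are two requirements.

**Reliability:** $H(W_\theta\mid A_V,\mathcal Q,\theta)=0$.

**Privacy:** Each $Q_v$ is independent of $\theta$.

The *load* of $v$ is $x_v=H(A_v)/L$. Thus $D(G)=1/\mathscr C(G)$ is the infimum of $\sum_vx_v$ over all schemes and all $L$, and we set $D(G)=0$ if $G$ has no edges. The *excess* of $v$ is $y_v=x_v-\frac12$. For a subgraph or vertex set $P$, we write $y(P)$ for the total excess of its vertices and $A_P$ for their answers.

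Running two schemes independently gives, for edge-disjoint graphs [5, Theorem II.2],

$$D(G_1\cup G_2)\le D(G_1)+D(G_2).\tag{1}$$

A cycle of length $k$ has $D=(k+1)/2$ by [1], and a star with $t$ edges has $D=\Theta(\sqrt t)$ by [7].

## 3 Upper bounds for the PIR capacity

For $B\subseteq E$, let $h_v(B)=H(A_v\mid Q_v,W_{E\setminus B})/L$. This quantity is at most $x_v$ and depends only on the edges of $B$ incident to $v$. By privacy, it is unchanged if we also condition on $\mathcal Q$ and on any value of $\theta$.

We use two inequalities from [7]. For an edge $e=uw$,

$$x_u+x_w\ge h_u(\{e\})+h_w(\{e\})\ge1.\tag{2}$$

For distinct neighbors $w,w'$ of $u$, the last two terms of the neighborhood bound in [7] give

$$x_u\ge(1-x_w)+(1-x_w-x_{w'}).\tag{3}$$

### 3.1 Bounding the capacity via paths

The next lemma adapts the chain-rule argument for Hamiltonian graphs in [7]. Reading the path in both directions removes the need for symmetry.

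**Lemma 1.** *For a path $P$ on $k$ vertices and any $e\in E$,*

$$H(A_P\mid \mathcal Q,W_{E\setminus E(P)},\theta=e)\ge (k-1)L/2.$$

*In particular, $y(P)\ge-\frac12$.*

*Proof.* Write $P=v_1\dots v_k$ and $e_i=v_iv_{i+1}$, and expand the entropy by the chain rule in this order. In the $i$-th term, for $i<k$, condition further on all files except $W_{e_i}$. This determines $A_{v_1},\dots,A_{v_{i-1}}$, so the term is at least $Lh_{v_i}(\{e_i\})$. The reverse order similarly gives the lower bound $L\sum_{i<k}h_{v_{i+1}}(\{e_i\})$. Average the two bounds and apply (2). ∎

**Lemma 2.** *Every PIR scheme satisfies the following.*

*(a) Each cycle $C$ has $y(C)\ge\frac12$.*

*(b) Let $P$ be a path, $u$ a vertex outside $P$, and $B$ a set of edges from $u$ to $P$. Then for every $e\in B$,*

$$h_u(B)-h_u(B\setminus\{e\})\ge\tfrac12-y(P).$$

*Proof.* (a) Let $C$ have length $k$, and let $e$ be one of its edges. Condition throughout on $\theta=e$, and put $Z=(\mathcal Q,W_{E\setminus E(C)})$. The answers outside $C$ are functions of $Z$, so $(A_C,Z)$ determines $W_e$. Applying Lemma 1 to the path $C-e$,

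$$L\sum_{v\in C}x_v\ge H(A_C\mid Z)=L+H(A_C\mid Z,W_e)\ge L+\frac{k-1}2L.$$

(b) Condition on $\theta=e$, and put $Z=(\mathcal Q,W_{E\setminus(E(P)\cup B)})$. Now $(A_u,A_P,Z)$ determines $W_e$, and hence

$$L=I(W_e;A_u\mid Z)+I(W_e;A_P\mid A_u,Z).$$

The first term equals $L\big(h_u(B)-h_u(B\setminus\{e\})\big)$. Since $(W_B,Z)$ determines both $A_u$ and $W_e$, the second term is at most

$$H(A_P\mid Z)-H(A_P\mid W_B,Z)\le L\big(y(P)+\tfrac12\big),$$

where we used Lemma 1. ∎

**Corollary 3.** *If $G$ has a 2-factor with $c$ cycles, then $\mathscr C(G)\le2/(N+c)$. If $G$ is vertex-transitive with finite girth $g$, then $\mathscr C(G)\le 2g/((g+1)N)$.*

*Proof.* For the first claim, sum Lemma 2(a) over the 2-factor. For the second, note that all vertices lie on equally many cycles of length $g$. Averaging over these cycles gives $g\,y(V)/N\ge\frac12$. ∎

The first claim also follows by combining [1], additivity over components [5], and monotonicity under subgraphs. The second implies the bound $2/(N+1)$ of [7] without assuming a Hamiltonian cycle.

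### 3.2 Bounding the capacity for Hamiltonian graphs

**Theorem 4.** *A Hamiltonian graph $G$ of maximum degree $\Delta$ satisfies*

$$D(G)\ge \frac N2+\sqrt{\frac\Delta2}-3.$$

*Proof.* Let $t=\lfloor\sqrt{2\Delta}\rfloor-2$. We may assume $t\ge1$, since otherwise Corollary 3 suffices. Put $M=\Delta-t+1$, and note that $t(t+1)/2\le M$.

Let $u$ have degree $\Delta$. Deleting $u$ from a Hamiltonian cycle leaves a path $P$. Split $P$ into consecutive subpaths $P_1,\dots,P_\Delta$, each containing exactly one neighbor of $u$. For $1\le i\le M$, add the edges from $u$ to $P_i,\dots,P_{i+t-1}$ one at a time. Lemma 2(b) gives

$$x_u\ge\frac t2-\sum_{j=1}^{t}y(P_i\cup\dots\cup P_{i+j-1}).\tag{4}$$

Put $Y=y(P)+1$. By Lemma 1 we have $Y>0$. Moreover, every subpath of $P$ has excess at most $Y$, since its complement consists of at most two paths.

Fix $j$. As $i$ ranges over one residue class modulo $j$, the paths in (4) are disjoint and together form a subpath of $P$. Their total excess over all $i$ is therefore at most $jY$. Averaging (4) over $i$ yields

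$$x_u\ge\frac t2-\frac{t(t+1)}{2M}Y\ge\frac t2-Y.$$

Consequently $\sum_vx_v=x_u+y(P)+\frac{N-1}2\ge\frac{N+t-3}2$. The claim follows from $t\ge\sqrt{2\Delta}-3$. ∎

For a graph $G'$, let $\sigma(G')$ be the minimum of $\sum_i\sqrt{t_i}$ over all partitions of its edges into stars, where $t_i$ is the number of edges in the $i$-th star.

**Theorem 5.** *If $G$ is planar and $F$ is a Hamiltonian cycle of $G$, then*

$$D(G)-\frac N2=\Theta\big(1+D(G-F)\big)=\Theta\big(1+\sigma(G-F)\big),$$

*with absolute implied constants.*

*Proof.* By (1), we have $D(G)-N/2\le\frac12+D(G-F)$ and $D(G-F)=O(\sigma(G-F))$. Fix a scheme and put $Y=y(V)$, which is at least $\frac12$ by Lemma 2(a). It remains to prove $\sigma(G-F)=O(Y)$.

Let $y^+$ and $y^-$ denote the positive and negative parts of $y$. If $w,w'$ are the neighbors of $u$ on $F$, then $y_u^+\ge y_w^-+y_{w'}^-$. This follows from (3) when both summands are positive, and from (2) otherwise. Summing over $u$ gives $y^+(V)\ge2y^-(V)$, and hence $y^+(V)\le2Y$.

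Mark one vertex and walk around $F$. Mark the current vertex whenever the sum of $y^+$ since the previous mark, including the current vertex, exceeds $\frac15$. The set $U$ of marked vertices has size at most $1+10Y\le12Y$. Its removal splits $F$ into at most $|U|$ arcs, each of excess at most $\frac15$.

By Lemma 2(a), no chord lies within an arc, and at most one chord joins any two arcs. By Lemma 2(b), a vertex $u\in U$ with $t$ chords to a single arc has $x_u\ge\frac3{10}t$, so $t\le4x_u$.

Contract each arc and merge parallel edges. The resulting planar graph has at most $2|U|$ vertices and thus at most $6|U|$ edges. So at most $6|U|$ chords join two arcs or two marked vertices, and we take each of them as a star by itself. If $u\in U$ is adjacent to $a_u$ arcs, its remaining chords form a star with at most $4x_ua_u$ edges, and $\sum_ua_u\le6|U|$. Therefore

$$\sigma(G-F)\le6|U|+\sum_{u\in U}2\sqrt{x_ua_u}\le6|U|+\sum_{u\in U}(x_u+a_u)=O(Y),$$

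where the last step uses $\sum_{u\in U}x_u\le|U|/2+2Y$. ∎

## 4 Retrieval schemes with free files

As in [3, 8], our schemes download a random number of sums of whole files. As in [6], unwanted files cancel because they occur twice.

A *request* $q$ to a server is a list of $|q|$ sums of its files. A set of edges stands for the request for the single sum of their files. A *plan* for $e\in E$ is a random choice of at most one request per server, such that $W_e$ always lies in the span of the requested sums.

**Lemma 6.** *Suppose that each server $v$ has weights $\mu_v(q)\ge0$ on finitely many requests, with $\sum_q\mu_v(q)\le1$. Suppose that every edge has a plan which sends $q$ to $v$ with probability at most $\mu_v(q)$, for all $v$ and $q$. Then*

$$D(G)\le\sum_{v,q}\mu_v(q)|q|.$$

The proof is in Appendix A. In what follows, verifying privacy means checking that the plans respect the weights.

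We use the following telescoping sum, of the kind underlying the cycle and path schemes of [1, 5]. Let $e$ be an edge of a cycle, $a$ an endpoint of $e$, and $t$ a vertex of the cycle. The *$(a,t)$-walk* starts at $a$ and moves away from $e$ until it reaches $t$. It asks each vertex before $t$ for both of its cycle edges. It asks $t$ for the edge by which $t$ was reached, or for $e$ if $t=a$. The answers add up to $W_e$.

### 4.1 Arbitrary files on one vertex of each cycle

**Theorem 7.** *Let $G$ have a 2-factor with $c$ cycles, each with one distinguished vertex called its root. If every edge outside the 2-factor joins two roots, then $\mathscr C(G)=2/(N+c)$.*

The idea is that an optimal cycle scheme can put load $3/4$ on the root. This is the load that Ge *et al.* [3] reach asymptotically on complete graphs. We give a direct construction in which one answer of the root serves both purposes.

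*Proof.* By Corollary 3, only a scheme is needed. We may assume that the roots form a clique, by setting missing files to zero. On each cycle, choose a *partner* vertex different from the root, and call the remaining vertices *ordinary*. The weights are as follows.

- An ordinary vertex has weight $\frac12$ on the pair of its cycle edges.
- A partner has weight $\frac14$ on each of the three nonempty sets of its cycle edges.
- A root has weight $\frac14\pi(Y)$ on $X\cup Y$, for each nonempty set $X$ of its cycle edges and each set $Y$ of its clique edges. Under $\pi$, each clique edge is included independently with probability $\frac23$.

To *activate a root with $Y$*, choose $X$ uniformly among the three options and request $X\cup Y$. If $|X|=2$, ask every other vertex of the cycle for both of its cycle edges. If $|X|=1$, follow that edge around the cycle to the partner, asking the intermediate vertices for both edges and the partner for the last edge.

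The answers add up to $\sum_{f\in Y}W_f$. Given an activation, each ordinary vertex is used with probability $\frac23$, and each request of the partner with probability $\frac13$. So all weights on this cycle are respected provided that

$$\Pr(\text{the root is activated with }Y)\le\tfrac34\pi(Y)\quad\text{for all }Y.\tag{5}$$

The plans are as follows.

(a) Suppose that $e=uv$ is a clique edge. Let $T$ contain each root other than $u,v$ independently with probability $\frac23$. Choose $(S,a)$ uniformly from
$$(T\cup\{u\},u),\quad(T\cup\{v\},v),\quad(T\cup\{u,v\},u),\quad(T\cup\{u,v\},v).$$
Activate each root of $S$ with its edges to the rest of $S$, except that $e$ is included at $a$ and only at $a$.

(b) Suppose that $e$ lies on the cycle with root $u$ and partner $z$. Choose an endpoint $a$ of $e$ and a target $t\in\{u,z\}$ uniformly and independently, and use the $(a,t)$-walk. If the walk uses $u$, let $T$ contain each other root independently with probability $\frac23$. Add the edges from $u$ to $T$ to the request of $u$, and activate each root of $T$ with its edges to the rest of $T\cup\{u\}$.

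**Reliability:** In both plans, $W_e$ occurs once and every other requested file occurs twice.

**Privacy:** In (a), the root $u$ is activated with $e\in Y$ with probability $\frac12=\frac34\cdot\frac23$, and with $e\notin Y$ with probability $\frac14=\frac34\cdot\frac13$. The same holds for $v$. Any other root $w$ is activated with both of $wu,wv$ with probability $\frac13=\frac34\cdot\frac49$. It is activated with only a specified one of them with probability $\frac16=\frac34\cdot\frac29$, and never with neither. In all these cases the remaining clique edges are included independently with probability $\frac23$. Hence (5) holds.

In (b), each ordinary vertex of the cycle lies on two of the four walks. Each of $u,z$ receives each nonempty set of its cycle edges in exactly one walk, and the clique part of the request of $u$ has law $\pi$. Any other root $w$ is activated with probability $\frac34\cdot\frac23$, always with $wu\in Y$, and its remaining clique edges are again independent. Hence (5) holds for $w$.

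**Rate:** The weights on a cycle of length $k$ add up to $(k-2)/2+3/2=(k+1)/2$. Lemma 6 gives $D(G)\le(N+c)/2$. ∎

For example, $N/3$ disjoint triangles can take on $\binom{N/3}{2}$ additional files with no loss of capacity.

### 4.2 Truncated cubic graphs

The *truncation* of a cubic graph replaces each vertex by a triangle, whose three vertices inherit one original edge each. We call the original edges *external*.

**Theorem 8.** *If $G$ has $N$ vertices and is the truncation of a cubic graph of girth at least five, then $\mathscr C(G)=3/(2N)$.*

*Proof.* The upper bound is Corollary 3 with $c=N/3$. At each server, give weight $\frac16$ to each of the four sets of at least two incident edges. For each file we construct six deterministic plans, and the user chooses one uniformly.

Let an external edge $f$ enter a triangle $uvw$ at $u$, and let $f_v,f_w$ be the external edges at $v,w$. There are three *ways* to obtain $W_f$ from this side.

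(a) Ask $u$ for all three of its edges, and ask each of $v,w$ for its two triangle edges.

(b) Ask $u$ for $\{f,uv\}$ and $v$ for $\{uv,f_v\}$. Obtain $W_{f_v}$ by way (a) in the triangle at the other end of $f_v$.

(c) Proceed as in (b), with $w$ in place of $v$.

No server receives the same request in two of these ways.

If $e$ is external, its six plans are the three ways on each side. If $e$ lies in a triangle, start from the six $(a,t)$-walks in that triangle. Over these walks, each vertex is asked once for each single triangle edge and twice for the pair. Add its external edge to both single requests and to one of the two pair requests. Each external edge of the triangle now occurs in three plans. Cancel these three occurrences by the three ways at its other end.

**Reliability:** In each plan the answers add up to $W_e$.

**Privacy:** The construction involves six triangles when $e$ is external, and ten otherwise. They are distinct because the cubic graph has girth at least five. So a server receives at most one request per plan, and each of its requests occurs in at most one of the six plans.

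**Rate:** Every server has total weight $\frac23$, so $D(G)\le2N/3$. ∎

The Petersen and Coxeter graphs have girths $5$ and $7$, and their truncations have $30$ and $84$ vertices. This gives the capacities $1/20$ and $1/56$.

### 4.3 Arbitrary degree and girth

Given a 2-factor $F$, we again call the other edges external. Let $G/F$ be the multigraph of external edges obtained by contracting each cycle of $F$. Loops and pairs of parallel edges count as cycles of $G/F$.

**Theorem 9.** *Let $d,g\ge3$ and $R=\lceil d(g+1)\ln(g+1)\rceil$. Let $G$ have maximum degree at most $d$ and a 2-factor $F$ with $c$ cycles, each of length at most $g$. If $G/F$ has no cycle of length at most $2R+2$, then $\mathscr C(G)=2/(N+c)$.*

*Proof.* Consider a vertex on a cycle of $F$ of length $k$. For a set $X$ of its cycle edges, put $\lambda(X)=\frac{k-1}{2k}$ if $|X|=2$, and $\lambda(X)=\frac1{2k}$ if $|X|=1$. Let $\pi$ include each of its external edges independently with probability $p=\frac k{k+1}$. Give the request $X\cup Y$ weight $\lambda(X)\pi(Y)$. The total weight of the vertex is $\frac{k+1}{2k}=\frac1{2p}$.

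Let an external edge $f$ enter a cycle $C$ of $F$ at $u$. A *call of depth $i$* obtains $W_f$ from this side, using fresh randomness, as follows.

(a) If $i<R$, choose the set $X$ of $u$ with probability $2p\lambda(X)$. If $|X|=2$, every other vertex of $C$ also takes both of its cycle edges. If $X=\{uw\}$, only $w$ joins, and it takes this edge. Each vertex involved independently adds external edges $Y\sim\pi$, conditioned at $u$ on $f\in Y$. Cancel each added edge other than $f$ by a call of depth $i+1$ at its other end.

(b) If $i=R$, ask every vertex of $C$ for its two cycle edges, and add $f$ at $u$.

To retrieve an external file, make a call of depth $0$ at a uniformly chosen endpoint. To retrieve a file on a cycle of length $k$, use a uniformly chosen one of the $2k$ walks. Each vertex of the walk adds external edges $Y\sim\pi$, and these are canceled by calls of depth $0$.

**Reliability:** By downward induction on the depth, the answers in a call add up to $W_f$. Hence the answers in each plan add up to the desired file.

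**Privacy:** Fix the desired file. By the assumption on $G/F$, each cycle of $F$ can be involved through only one possible call, or only through the initial walk.

The initial walk gives a vertex the set $X$ with probability exactly $\lambda(X)$. It therefore respects the weights, and it includes each external edge of its cycle with probability $\frac12$. So each call of depth $0$ has probability $\frac12$.

Suppose that a call of depth $i<R$ has probability $\gamma\le\frac12$. It sends $X\cup Y$ to $u$ with probability at most $2\gamma\lambda(X)\pi(Y)$, and to any other vertex of $C$ with probability at most $2\gamma p\lambda(X)\pi(Y)$. Both bounds respect the weights. Each call that it generates has probability at most $\gamma p\le\gamma g/(g+1)$.

A call of depth $R$ thus has probability at most $\frac12e^{-R/(g+1)}\le\frac12(g+1)^{-d}$. Each of its requests has weight at least $\frac13(g+1)^{2-d}$, which is larger.

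**Rate:** A cycle of length $k$ has total weight $(k+1)/2$, which matches Corollary 3. ∎

**Corollary 10.** *For all $d,g\ge3$, there are infinitely many connected $d$-regular vertex-transitive graphs of girth $g$ with capacity exactly $2g/((g+1)N)$.*

*Proof.* Let $\Gamma=\langle a,b_1,\dots,b_{d-2}\mid a^g=b_i^2=1\rangle$. The only cycles in its Cayley graph are the $g$-cycles on the cosets of $\langle a\rangle$. A free product of finite groups is residually finite [4]. Hence, for every $m\ge(2R+2)g$, there is a finite quotient of $\Gamma$ in which no nontrivial element of word length at most $m$ becomes trivial.

The Cayley graph $G$ of this quotient is connected, $d$-regular and vertex-transitive. The cosets of $\langle a\rangle$ form a 2-factor $F$ with $N/g$ cycles. Every cycle of $G$ of length at most $m$ lifts to a cycle in the Cayley graph of $\Gamma$, and so belongs to $F$. In particular, $G$ has girth $g$.

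A cycle of $G/F$ of length at most $2R+2$ would give a cycle of $G$ of length at most $m$ that is not in $F$. So Theorem 9 applies. Finally, $N\to\infty$ as $m\to\infty$. ∎

## 5 A retrieval scheme for the wheel

The *wheel* on $N=n+1$ vertices consists of a cycle on $\mathbb Z_n$, called the rim, and a hub adjacent to every rim vertex.

**Theorem 11.** *The wheel $G$ on $N$ vertices satisfies*

$$\frac1{\mathscr C(G)}=\frac N2+\sqrt{\frac N2}+O(N^{3/8}).$$

Each rim server can afford to answer only about half of the time. To retrieve a spoke, we therefore mostly use one of two nearly complementary modes. In the first, an arc around the spoke and a small part of the remaining rim answer, and the hub sends little. In the second, the whole rim answers except an interval of random radius $J$ around the spoke. The hub then needs to separate only spokes within distance $J$ of each other, which takes about $J$ sums.

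*Proof.* By Theorem 4, it suffices to give a scheme for large $n$. Let $r_w$ be the file on the rim edge $\{w,w+1\}$, and let $s_w$ be the file on the spoke at $w$. Put

$$k=\lceil\sqrt{n/2}\rceil,\qquad\alpha=k/n,\qquad\ell=\lceil n/k\rceil,\qquad b=\lceil\alpha^{-1/2}\rceil.$$

Let $K$ be a uniformly random rotation of a fixed $k$-subset of $\mathbb Z_n$ whose gaps are all $\lfloor n/k\rfloor$ or $\ell$. Let $J$ have the law of $\min\{i\ge1:i\in K\}$. Then $\Pr(J>i)$ is the probability that $i$ given consecutive vertices avoid $K$. Moreover, $J\le\ell$, and $\Pr(J=i)\le\alpha$ with equality for $1\le i\le\lfloor n/k\rfloor$. In particular, $\mathbb EJ\le(\ell+1)/2$. Set

$$\beta=\frac{\lfloor n/b\rfloor}{n}\Pr(J\ge2b),$$

so that $\beta=\Theta(n^{-1/4})$ and $\beta\le1/b\le b\alpha$. Finally, let

$$m_1=\lceil n^{1/8}\rceil,\qquad m_2=\lceil2/\beta\rceil,\qquad m_3=\lceil n^{3/8}\rceil,\qquad\rho=\alpha+\beta+1/m_1.$$

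**Requests to the rim:** Vertex $w$ has the following weights.

| Type | Request | Weight of each request |
|---|---|---|
| I | $r_{w-1}+r_w$ | $(1-\alpha-\beta)/2$ |
| II | $r_{w-1}+r_w+s_w$ | $\beta/2$ |
| III | $r_{w-1}$ or $r_w$ | $\alpha(1+1/m_1)/2$ |
| IV | $s_w$, $\ s_w+r_{w-1}$ or $s_w+r_w$ | $\alpha/m_2+\rho/k+\beta/m_3$ |

They add up to $\frac12+\frac\alpha2+O(n^{-5/8})$, which is less than $1$.

**Request to the hub:** The hub receives two independent random colorings of the rim vertices. For each color class of each coloring, it returns the sum of the corresponding spokes. The *main coloring* is drawn in mode A, B or C, with probabilities $\frac{1-\rho}2$, $\frac{1-\rho}2$ and $\rho$.

(A) Draw $K$, which cuts the rim edges into $k$ blocks. Independently give each block one of $m_1$ uniform labels, and each vertex one of $m_2$ uniform labels. The color of $w$ is the pair formed by the label of the block of $r_w$ and the label of $w$.

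(B) Draw $J$, and split the rim vertices into arcs of lengths between $J+m_2$ and $J+m_2+3$, in a way that depends only on $J$. This is possible because $(J+m_2)^2\le(2+o(1))n$. Each arc draws an independent uniform offset $z\in\{0,\dots,m_2-1\}$, and its $t$-th vertex gets color $t+z$.

(C) Give each vertex one of $k$ colors, uniformly and independently.

Mode B uses at most $J+2m_2+2$ colors. In this mode, two vertices of the same color lie in different arcs, at positions differing by less than $m_2$. Their distance along the rim therefore exceeds $J$. In both modes A and B, two given vertices share a color with probability at most $1/m_2$.

For the *auxiliary coloring*, take a uniformly random rotation of a fixed partition of the rim vertices into $\lfloor n/b\rfloor$ arcs of lengths in $[b,2b)$. Give each arc one of $m_3$ colors, uniformly and independently.

**Plan for a spoke $s_v$:** Let $S$ be the set of vertices other than $v$ that have the same main color as $v$. Declare rim edges *open* as follows.

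- In mode A, open all blocks with the same label as the block of $r_v$.
- In mode B, open all $r_w$ with $\operatorname{dist}(w,v)\ge J$, where distance is measured along the rim.
- In mode C, open none.

Ask each rim vertex $w$ for the sum of its open edges, with $s_w$ added if $w\in S$. Empty sums are not requested.

**Plan for a rim file $r_v$:** Choose an endpoint of this edge uniformly, and number the vertices $1,2,\dots$ starting from it and moving away from the edge. Draw a fresh copy of $J$, and use the walk from vertex $1$ to vertex $J$.

Let $\mathcal E$ be the event that $J\ge2b$ and that $v,v+1$ lie in different auxiliary arcs. It has probability $\beta$ and is independent of the chosen endpoint. If $\mathcal E$ occurs, let $S$ be the auxiliary color class of vertex $1$. Otherwise let $S=\emptyset$. Add $s_w$ to the possibly empty request of each $w\in S$.

**Reliability:** For a spoke, the rim answers add up to $\sum_{w\in S}s_w$, and the hub returns this sum plus $s_v$. For a rim file, they add up to $r_v+\sum_{w\in S}s_w$, and the hub returns the sum over $S$ whenever $S\ne\emptyset$.

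**Privacy:** The law of the hub's request does not depend on the desired file, and we take this law as its weights. It remains to check a rim vertex $w$.

Suppose first that $s_v$ is desired, and put $i=\operatorname{dist}(w,v)$.

- *Type I.* The edge $r_w$ is open with probability at most $\Pr(J>i)+1/m_1$ in mode A, and with probability $\Pr(J\le i)$ in mode B. In total, it is open with probability at most $(1-\rho)(1+1/m_1)/2\le(1-\alpha-\beta)/2$.
- *Type II.* This requires $w\in S$ in mode A or B, which has probability at most $1/m_2\le\beta/2$.
- *Type III.* The request $r_w$ can arise in three ways. In mode A, the block of $r_v$ may start at $w$. This has conditional probability at most $\alpha$ and requires $w\in\{v-\ell+1,\dots,v\}$. In mode B, we may have $w=v+J$. This has conditional probability at most $\alpha$ and requires $w\in\{v+1,\dots,v+\ell\}$. Finally, in mode A another open block may start at $w$, with conditional probability at most $\alpha/m_1$. The two ranges are disjoint, so the total is at most $\alpha(1+1/m_1)/2$. For the request $r_{w-1}$, consider the ends of blocks and $w=v-J+1$, which exchanges the two ranges.
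- *Type IV.* In mode A this requires $w\in S\cap K$, which has probability at most $\alpha/m_2$. In mode B it cannot occur, since both rim edges at every vertex of $S$ are open. Mode C contributes at most $\rho/k$.

Suppose next that $r_v$ is desired. Since $2\ell<n$, the walk can reach $w$ from at most one endpoint. If it can reach $w$ from neither, only type IV occurs. Otherwise, let $i\ge1$ be the number of $w$ from that endpoint.

- *Type I.* If $i\le b$, then $\mathcal E$ implies both $J>i$ and $w\in S$. The probability is therefore at most $(\Pr(J>i)-\beta)/2\le(1-\alpha-\beta)/2$. If $i>b$, it is at most $\Pr(J>b+1)/2=(1-\alpha-b\alpha)/2\le(1-\alpha-\beta)/2$.
- *Type II.* This requires both $\mathcal E$ and the choice of that endpoint, so its probability is at most $\beta/2$.
- *Type III.* The probability is at most $\Pr(J=i)/2\le\alpha/2$.
- *Type IV.* On $\mathcal E$, all vertices in the auxiliary arc of vertex $1$ precede vertex $J$, and so receive type II. Thus type IV requires that $w$ lies in another arc of the same color. Its probability is at most $\beta/m_3$.

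**Rate:** The expected number of sums sent by the hub is at most

$$m_1m_2+\tfrac12(\mathbb EJ+2m_2+2)+\rho k+m_3\le\frac n{4k}+O(n^{3/8}).$$

Adding the rim weights and applying Lemma 6 gives

$$D(G)\le\frac n2+\frac k2+\frac n{4k}+O(n^{3/8})=\frac n2+\sqrt{\frac n2}+O(n^{3/8}).\qquad∎$$

**Remark 12.** Theorem 4 is tight up to $O(\Delta^{3/8})$ for every sufficiently large $\Delta$ and every $N>\Delta$. Take the wheel with $\Delta$ spokes and subdivide one rim edge $N-\Delta-1$ times. The resulting graph is Hamiltonian. Give each new vertex weight $\frac12$ on the pair of its edges, and use it whenever both old endpoints use the old edge. This happens with probability at most $\frac12$. To retrieve a file on the new path, run the plan for the old edge, and use the new vertices between that file and the chosen endpoint.

## 6 Concluding remarks and open questions

We studied the cost of adding files to a spanning union of cycles. With several cycles this cost can vanish, which yields exact capacities for certain dense graphs and for vertex-transitive graphs of every degree and girth at least three. With one cycle, a vertex of degree $\Delta$ forces a cost of at least $\sqrt{\Delta/2}-O(1)$, and the leading constant is best possible. Several questions remain.

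1) Which graphs with a 2-factor of $c$ cycles have capacity $2/(N+c)$? Theorems 7, 8 and 9 give only sufficient conditions.

2) What are the capacities of the Petersen and Coxeter graphs themselves? Corollary 3 bounds them by $1/6$ and $1/16$.

3) What is the order of $D(G)-N/2$ for a general Hamiltonian graph? The proof of Theorem 5 uses planarity only to bound the number of edges after contraction.

## Appendix A: Proof of Lemma 6

Given $\theta=e$, run the plan for $e$. Let $p_v(q)\le\mu_v(q)$ be the probability that it sends $q$ to $v$, and put $p_v=\sum_qp_v(q)$. If the plan sends nothing to $v$, send the dummy request $q$ with probability

$$\frac{\mu_v(q)-p_v(q)}{1-p_v},$$

and send an empty query with the remaining probability. These probabilities add up to at most $1$, because $\sum_q\mu_v(q)\le1$.

Server $v$ now receives $q$ with probability exactly $\mu_v(q)$ for every $e$, so the scheme is private. It is reliable because $W_e$ lies in the span of the received sums. Finally,

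$$H(A_v)\le H(Q_v)+L\sum_q\mu_v(q)|q|.$$

Since $H(Q_v)$ does not depend on $L$, the lemma follows by letting $L\to\infty$. ∎
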